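# ESTIMATION OF A MULTIVARIATE DENSITY UNDER SUMMABLE STRONG MIXING: ASYMPTOTIC NORMALITY AT ALMOST EVERY POINT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Cacoullos [3], extending work of Parzen [11], studied the estimate

$$f_n(x)=\frac1{nh^p}\sum_{j=1}^nK\Big(\frac{x-X_j}{h}\Big)$$

of a density $f$ on $\mathbb R^p$, where the bandwidth $h=h(n)$ satisfies

$$h\to0,\qquad nh^p\to\infty .\tag{1.1}$$

(The second limit is misprinted in his (3.3).) Put $Z_n(x)=(nh^p)^{1/2}(f_n(x)-Ef_n(x))$ and $\kappa=\int K^2$. His Theorem 3.5 says that, for independent observations, the values of $Z_n$ at distinct continuity points of $f$ are asymptotically independent and normal, with variances $\kappa f(x)$.

The theorem has often been extended to stationary sequences with strong mixing coefficients $\alpha(r)$; see Robinson [15], Bosq, Merlevède and Peligrad [1], Dedecker and Merlevède [5], and El Machkouri [8]. To our knowledge, the extensions which admit every bandwidth (1.1) need two kinds of assumption. One is regularity of $f$ and of the joint densities of the pairs $(X_0,X_r)$. The other is $\sum r\alpha(r)<\infty$, or the slightly weaker $\sum_{r\ge m}\alpha(r)=o(1/m)$. For fields on $\mathbb Z^d$, the condition in [8] is summability of the coefficients against $r^{2d-1}$. Results under other types of dependence, such as [2] and [18], are not comparable with these.

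We show that at almost every point the regularity assumptions can be dropped and the mixing condition reduced to

$$\sum_r\alpha(r)<\infty,\tag{1.2}$$

which is Ibragimov's condition [10] for sums of a fixed bounded function. Our kernels are bounded, with $K^2(y)=O(|y|^{-\beta})$ for some $\beta>p$; those of [3, Theorem 3.5] have $\beta=2p$. For stationary sequences the results are as follows.

(a) Under (1.1) and (1.2), for every marginal density $f$ and almost every $(x_1,\dots,x_k)$, the $Z_n(x_i)$ are asymptotically independent and normal. The limiting variance is $\kappa f(x)$ times the expected number of $j$ with $X_j=X_0$, given $X_0=x$. Without ties the limit is therefore that of [3]. Joint densities need not exist (Theorem 3.1).

(b) Suppose also that $f$ is bounded and continuous, that the pairs have uniformly bounded densities, and that $K$ is integrable. If $\sum r^\theta\alpha(r)<\infty$ with $0\le\theta\le1$, the exceptional points form a set of zero Hausdorff measure in dimension $p(1-\theta)$. The earlier condition $\sum r\alpha(r)<\infty$ is the endpoint at which this set becomes empty (Theorem 3.2).

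(c) Both statements are sharp for nonnegative integrable kernels bounded below near the origin. No nonsummable monotone rate can replace (1.2). For $\theta<1$, every set of zero $p(1-\theta)$-dimensional measure consists of exceptional points for some sequence and bandwidth satisfying the assumptions of (b) (Theorems 4.1 and 4.2). In particular, "almost every" cannot be omitted in (a).

We prove (a) and (b) for fields on $\mathbb Z^d$, where the weight $r^{2d-1}$ is replaced in (a) by $r^{d-1}$. Section 5 carries (a) over to product kernels with unequal, nonincreasing bandwidths.

The main tool is a covariance inequality with integrable weights (Theorem 2.1). It bounds the total effect of dependence by the kernel average of an integrable function, to which Lebesgue's differentiation theorem applies. Under absolute regularity, inequalities of this form are due to Delyon and to Viennet; see [17]. Under strong mixing we deduce one from Grothendieck's theorem, whose use for mixing variables goes back to Dehling and Philipp [6]. It was known that (1.2) bounds the *integrated* variance of density estimates [14, Chapter 1].

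## 2. Preliminary results

Let $(X_j)_{j\in\mathbb Z^d}$ be strictly stationary, with values in $\mathbb R^p$ and marginal density $f$. Write $|j|$ for the maximum norm of a site, $\prec$ for the lexicographic order, and

$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|.$$

For $r\ge1$ and $l\preceq0$ put

$$\mathcal P_r=\sigma(X_j: j\prec0,\ |j|\ge r),\qquad \alpha_l(r)=\alpha(\mathcal P_r,\sigma(X_0,X_l)).$$

Let $I=\{l\preceq0:P(X_l=X_0)>0\}$. Thus $0\in I$, and $I=\{0\}$ when there are no ties. Our mixing assumption is

$$\sum_{r\ge1}r^{d-1}\alpha_l(r)<\infty\quad\text{for each }l\in I.\tag{2.1}$$

The sum defining $f_n$ is taken over a set $\Lambda_n$ of $n$ sites such that

$$n^{-1}\#\{s\in\Lambda_n:s+l\in\Lambda_n\}\to1\quad\text{for each }l\in I.\tag{2.2}$$

The kernel is a real Borel function with $\kappa>0$ and

$$K^2(y)\le C(1+|y|)^{-\beta}\quad\text{for some }\beta>p.\tag{2.3}$$

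We set

$$K_n(y)=h^{-p/2}K(y/h),\qquad T_ng(x)=\int K_n^2(x-y)g(y)\,dy .$$

*Remark 2.1.* For $d=1$, let $\alpha(r)=\alpha(\sigma(X_j:j\le0),\sigma(X_j:j\ge r))$. Then $\alpha_l(r)\le\alpha(r-|l|)$ for $r>|l|$, so (1.2) implies (2.1). Also $\Lambda_n=\{1,\dots,n\}$ satisfies (2.2). In any dimension, (2.2) is vacuous when there are no ties.

THEOREM 2.1. (*Weighted covariance inequality*). *Given σ-fields $\mathcal A,\mathcal B$, there are nonnegative random variables $a,b$ with $Ea\le1$ and $Eb\le1$ such that*

$$|\operatorname{Cov}(U,V)|\le4\alpha(\mathcal A,\mathcal B)\,\big(E[a|U|^2]+E[bV^2]\big)\tag{2.4}$$

*for all bounded complex $\mathcal A$-measurable $U$ and all bounded real $\mathcal B$-measurable $V$.*

PROOF. Multiplying $U$ by a constant of modulus one and taking the real part, we may assume $U$ real. The covariance is a bilinear form on $L^\infty(\mathcal A)\times L^\infty(\mathcal B)$ of norm at most $4\alpha$, where $\alpha=\alpha(\mathcal A,\mathcal B)$; see [10].

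Grothendieck's theorem [12, Section 2] states the following. If $S,S'$ are compact Hausdorff spaces and $B$ is a bounded real bilinear form on $C(S)\times C(S')$, there are probability measures $\mu,\nu$ such that

$$|B(U,V)|\le K_G\|B\|\,\mu(U^2)^{1/2}\nu(V^2)^{1/2}$$

for all $U,V$, where $K_G<2$. Each $L^\infty$ space is isometrically isomorphic, as an algebra, to a space $C(S)$. Hence

$$|\operatorname{Cov}(U,V)|\le4\alpha\,(\mu(U^2)+\nu(V^2)),\tag{2.5}$$

where now $\mu,\nu$ are finitely additive probabilities on $\mathcal A,\mathcal B$ which vanish on $P$-null sets.

By the Yosida–Hewitt theorem [19], $\mu=\mu_1+\mu_2$ with both parts nonnegative, where $\mu_1$ is countably additive and there are sets $A_m\in\mathcal A$ with $P(A_m)\to1$ and $\mu_2(A_m)=0$. Put $a=d\mu_1/dP$, and define $b$ and $B_m$ from $\nu$ in the same way. By (2.5), the right side of (2.4) bounds $|\operatorname{Cov}(U1_{A_m},V1_{B_m})|$. Let $m\to\infty$. ∎

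For a bounded real Borel function $\psi$ and sites $l\preceq0$, $j\prec0$, define

$$c(\psi;l,j)=\sup|\operatorname{Cov}(U,V)|.$$

The supremum is over complex $\mathcal P_{|j|}$-measurable $U$ with $|U|\le|\psi(X_j)|$ and real $\sigma(X_0,X_l)$-measurable $V$ with $|V|\le|\psi(X_0)|$.

LEMMA 2.1. *There are Borel functions $g_{l,j}\ge0$ on $\mathbb R^p$, not depending on $\psi$, such that*

$$\int g_{l,j}\le8\alpha_l(|j|),\qquad c(\psi;l,j)\le\int\psi^2g_{l,j}.$$

PROOF. Apply Theorem 2.1 to $\mathcal P_{|j|}$ and $\sigma(X_0,X_l)$, and take

$$g_{l,j}(y)=4\alpha_l(|j|)\big(E[a\mid X_j=y]+E[b\mid X_0=y]\big)f(y).\qquad∎$$

The next proof uses the telescoping form of Lindeberg's method developed by Rio [13] and Dedecker [4], and applied to density estimates in [8].

LEMMA 2.2. *Assume (2.2). Let $\psi_n$ be bounded real Borel functions with $E\psi_n(X_0)=0$, and write $Y_j=\psi_n(X_j)$. Suppose that*

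(i) $\varepsilon_n=n^{-1/2}\sup|\psi_n|\to0$;

(ii) $EY_0Y_l\to\gamma_l\in\mathbb R$ *for $l\in I$, and $E|Y_0Y_l|\to0$ for the other $l\prec0$, for which we put $\gamma_l=0$*;

(iii) $\limsup_n\sum_{j\prec0}c(\psi_n;l,j)<\infty$ *for each $l\in I$*;

(iv) $\lim_m\limsup_n\eta_{n,m}=0$, *where* $\eta_{n,m}=\sum_{j\prec0,\,|j|>m}c(\psi_n;0,j)$.

*Then the series $\sigma^2=\gamma_0+2\sum_{l\prec0}\gamma_l$ converges absolutely, and $S_n=n^{-1/2}\sum_{s\in\Lambda_n}Y_s$ converges in law to $N(0,\sigma^2)$.*

PROOF. Since $|EY_0Y_l|\le c(\psi_n;0,l)$ for $l\prec0$, Fatou's lemma and (iii) give $\Gamma=2\sum_{l\preceq0}|\gamma_l|<\infty$.

Fix a real $u$ and an integer $m$, and put $y_s=un^{-1/2}Y_s$. For $s\in\Lambda_n$ let

$$A_s=\{j\prec0:s+j\in\Lambda_n\},\qquad e_s=\exp\Big(\mathrm i\sum_{j\in A_s}y_{s+j}\Big).$$

All remainder terms below are uniform in $s$. List $A_s$ in order of nondecreasing $|j|$. Removing the terms from the exponent one at a time gives

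$$e_s-1=\sum_{j\in A_s}\Delta_j,\qquad \Delta_j=(e^{\mathrm iy_{s+j}}-1)\exp\Big(\mathrm i\sum_{j'\text{ listed after }j}y_{s+j'}\Big).\tag{2.6}$$

Here $|\Delta_j|\le|y_{s+j}|$, and $\Delta_j$ becomes $\mathcal P_{|j|}$-measurable when the sites are translated by $-s$. If $|j|\le m$, at most $(2m+1)^d$ terms have been removed, so

$$|\Delta_j-\mathrm iy_{s+j}e_s|\le C_{u,m}\,\varepsilon_n|y_{s+j}|.\tag{2.7}$$

For $l\in I$ we have $|y_sy_{s+l}|\le|u|\varepsilon_n|y_s|$. Hence (2.6), (i) and (iii) yield

$$|\operatorname{Cov}(e_s,y_sy_{s+l})|\le\frac{|u|^3\varepsilon_n}{n}\sum_{j\prec0}c(\psi_n;l,j)=o(1/n).$$

With (ii), this shows that for every fixed $l\preceq0$, whether or not in $I$,

$$E[e_sy_sy_{s+l}]=\frac{u^2\gamma_l}{n}Ee_s+o(1/n).\tag{2.8}$$

Since $E|y_s|^3=o(1/n)$, Taylor's formula gives

$$E[e_se^{\mathrm iy_s}]=Ee_s+\mathrm iE[e_sy_s]-\tfrac12E[e_sy_s^2]+o(1/n).$$

As $Ey_s=0$, we have $E[e_sy_s]=\sum_{j\in A_s}E[\Delta_jy_s]$, and the terms with $|j|>m$ contribute at most $u^2\eta_{n,m}/n$ in modulus. To the other terms we apply (2.7) and (2.8), noting that $E|y_sy_{s+j}|=O(1/n)$. The result is

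$$\Big|E[e_se^{\mathrm iy_s}]-\Big(1-\frac{u^2\tau_s}{2n}\Big)Ee_s\Big|\le\frac{u^2\eta_{n,m}+o(1)}n,\qquad \tau_s=\gamma_0+2\sum_{j\in A_s,\,|j|\le m}\gamma_j .$$

Now $e_se^{\mathrm iy_s}=e_{s'}$ if $s'$ is the successor of $s$ in $\Lambda_n$, and $|\tau_s|\le\Gamma$. Iteration therefore gives

$$\Big|Ee^{\mathrm iuS_n}-\prod_{s\in\Lambda_n}\Big(1-\frac{u^2\tau_s}{2n}\Big)\Big|\le e^{u^2\Gamma/2}\big(u^2\eta_{n,m}+o(1)\big).$$

By (2.2), $n^{-1}\sum_s\tau_s\to\gamma_0+2\sum_{l\prec0,\,|l|\le m}\gamma_l$. Letting $n\to\infty$ and then $m\to\infty$, we obtain $Ee^{\mathrm iuS_n}\to e^{-u^2\sigma^2/2}$. This also shows that $\sigma^2\ge0$. ∎

LEMMA 2.3. *Assume (2.3) and $h\to0$. Let $g\ge0$ and $0\le q\le p$. If*

$$\omega(r)=r^{-q}\int_{|y-x|\le r}g(y)\,dy$$

*is bounded on $(0,\infty)$ and tends to $0$ as $r\to0$, then $h^{p-q}T_ng(x)\to0$. In particular, $T_ng(x)\to\kappa g(x)$ at every Lebesgue point of an integrable function $g$.*

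PROOF. By (2.3), $K^2(y)\le C'\sum_{m\ge0}2^{-m\beta}1\{|y|\le2^m\}$. Therefore

$$h^{p-q}T_ng(x)\le C'\sum_{m\ge0}2^{-m(\beta-q)}\omega(2^mh),$$

which tends to zero by dominated convergence. For the last assertion, apply this to $|g-g(x)|$ with $q=p$. ∎

## 3. Asymptotic normality of $f_n(x)$

Assume (2.1). For $l\preceq0$, fix a regular conditional distribution $\pi_l(y,\cdot)$ of $X_l$ given $X_0=y$. We take $\pi_0(y,\cdot)=\delta_y$, and we take every $\pi_l(y,\cdot)$ atomless if $(X_0,X_l)$ has a density. Put

$$v(x)=f(x)+2\sum_{l\prec0}f(x)\pi_l(x,\{x\}).\tag{3.1}$$

By stationarity, $v(x)=f(x)E[\#\{j:X_j=X_0\}\mid X_0=x]$ almost everywhere.

Call two distinct points $x,x'$ *linked* if $\pi_l(x,\{x'\})+\pi_l(x',\{x\})>0$ for some $l$. A probability measure has at most countably many atoms, so by Fubini's theorem the linked pairs form a null set in $\mathbb R^{2p}$. There are none if all pairs $(X_0,X_l)$, $l\ne0$, have densities.

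Let $\mathcal D$ be the family of open balls with rational centre and radius. Let $\mathcal G$ be the countable family consisting of the functions

$$f(y)\pi_l(y,\{y\}),\qquad f(y)\pi_l(y,D\setminus\{y\})\qquad(l\preceq0,\ D\in\mathcal D),$$

$$G_l=\sum_{j\prec0}g_{l,j}\quad(l\in I),\qquad R_m=\sum_{j\prec0,\,|j|>m}g_{0,j}\quad(m\ge1).$$

It contains $f$, and its members are integrable by (2.1) and Lemma 2.1. Call $x$ *regular* if

$$T_ng(x)\to\kappa g(x)<\infty\quad(g\in\mathcal G),\qquad T_n(f1_{D^c})(x)\to0\quad(x\in D\in\mathcal D).\tag{3.2}$$

LEMMA 3.1. *Let $x,x'$ be regular points which are equal or not linked, and put $\xi_j(x)=K_n(x-X_j)$. Then $E|\xi_0(x)|\to0$, and for every $l\preceq0$,*

$$E\big[|\xi_0(x)\xi_l(x')|;\,X_l\ne X_0\big]\to0,\tag{3.3}$$

$$E\big[\xi_0(x)\xi_l(x');\,X_l=X_0\big]\to\kappa f(x)\pi_l(x,\{x\})\,1\{x=x'\}.\tag{3.4}$$

PROOF. For $x\in D\in\mathcal D$, Schwarz's inequality gives

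$$E|\xi_0(x)|\le[T_nf(x)P(X_0\in D)]^{1/2}+[T_n(f1_{D^c})(x)]^{1/2}.$$

Let $n\to\infty$ and then shrink $D$ to obtain the first assertion.

For (3.3), take $D\ni x'$ and split according as $X_l\in D$ or not. The part where $X_l\notin D$ is at most $[T_nf(x)\,T_n(f1_{D^c})(x')]^{1/2}$, which tends to zero. By Schwarz's inequality and (3.2), the other part has upper limit at most

$$\kappa\,[f(x)\pi_l(x,D\setminus\{x\})f(x')]^{1/2}.$$

As $D$ shrinks to $x'$, $\pi_l(x,D\setminus\{x\})$ tends to $\pi_l(x,\{x'\}\setminus\{x\})=0$.

If $x=x'$, then (3.4) is an instance of (3.2). Otherwise its left side is at most $E|\xi_0(x)\xi_0(x')|$ in modulus. Choose disjoint $D\ni x$ and $D'\ni x'$ in $\mathcal D$. Since $D^c\cup D'^c=\mathbb R^p$, this is at most

$$[T_n(f1_{D^c})(x)\,T_nf(x')]^{1/2}+[T_nf(x)\,T_n(f1_{D'^c})(x')]^{1/2}\to0.\qquad∎$$

THEOREM 3.1. (*Joint asymptotic normality*). *Let the stationary field $(X_j)$ have a marginal density and satisfy (2.1). There is a Lebesgue null set $N\subset\mathbb R^p$, depending only on the law of the field, with the following property. Let $h$, $\Lambda_n$ and $K$ satisfy (1.1), (2.2) and (2.3). Let $x_1,\dots,x_k\notin N$ be distinct, with no two linked. Then the $v(x_i)$ are finite and*

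$$(Z_n(x_1),\dots,Z_n(x_k))\ \Rightarrow\ N\big(0,\ \kappa\operatorname{diag}(v(x_1),\dots,v(x_k))\big).\tag{3.5}$$

*In particular, (3.5) holds for almost every $(x_1,\dots,x_k)$.*

PROOF. Let $N$ be the complement of the set of points at which every $g\in\mathcal G$ is finite and has a Lebesgue point. It is a null set, and by Lemma 2.3 all points outside it are regular. The rest of the proof uses the kernel only through the regularity of the $x_i$ and the relation

$$\sup|K_n|=o(n^{1/2}).\tag{3.6}$$

Fix $\lambda\in\mathbb R^k$ and put

$$\varphi_n(y)=\sum_i\lambda_iK_n(x_i-y),\qquad\psi_n=\varphi_n-E\varphi_n(X_0).$$

Then $\sum_i\lambda_iZ_n(x_i)$ is the sum $S_n$ of Lemma 2.2. Condition (i) follows from (3.6). Lemma 3.1 gives $E|\varphi_n(X_0)|\to0$, and it gives condition (ii) with

$$\gamma_l=\kappa\sum_i\lambda_i^2f(x_i)\pi_l(x_i,\{x_i\}).$$

Indeed, for $l\notin I$ the event $X_l=X_0$ is null, so (3.3) yields $E|Y_0Y_l|\to0$, and (3.4) shows that the displayed expression vanishes.

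For integrable $g\ge0$,

$$\int\psi_n^2g\le2|\lambda|^2\sum_iT_ng(x_i)+2(E\varphi_n(X_0))^2\int g,\tag{3.7}$$

and the last term tends to zero. Lemma 2.1 and (3.2) now give

$$\limsup_n\sum_{j\prec0}c(\psi_n;l,j)\le2\kappa|\lambda|^2\sum_iG_l(x_i)\qquad(l\in I),$$

$$\limsup_n\eta_{n,m}\le2\kappa|\lambda|^2\sum_iR_m(x_i).$$

The first bound is finite, which is (iii). The second tends to zero as $m\to\infty$, because $R_m(x_i)$ is a tail of the convergent series $G_0(x_i)$. This is (iv).

Lemma 2.2 with $k=1$ shows that each $v(x_i)$ is finite. For general $k$ it gives $S_n\Rightarrow N(0,\kappa\sum_i\lambda_i^2v(x_i))$, and (3.5) follows by the Cramér–Wold device. ∎

*Remark 3.1.* For independent observations, take $\pi_l(y,\cdot)$ to be the law of $X_0$ for $l\ne0$. Every member of $\mathcal G$ is then a constant multiple of $f$. Thus (3.5) holds with $v=f$ at any distinct Lebesgue points of $f$, and Theorem 3.5 of [3] is included.

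*Remark 3.2.* Consider a stationary Metropolis–Hastings chain which satisfies (1.2), has a proposal density, and leaves $x$ with probability $a(x)>0$. No points are linked and $\pi_l(x,\{x\})=(1-a(x))^{|l|}$, so $v=f\cdot(2-a)/a$. This factor was found in the variance by Sköld and Roberts [16].

*Remark 3.3.* The bias depends only on $f$, $K$ and $h$. Hence $Ef_n(x_i)$ may be replaced by $f(x_i)$ under the same bias conditions as for independent observations.

Write $\mathcal H^q$ for $q$-dimensional Hausdorff measure.

THEOREM 3.2. (*Size of the exceptional set*). *Suppose that $f$ is bounded and continuous, that the pairs $(X_0,X_l)$, $l\ne0$, have densities with a common bound, and that for some $0\le\theta\le1$*

$$\sum_{r\ge1}r^{d(1+\theta)-1}\alpha_0(r)<\infty.\tag{3.8}$$

*Then there is a set $N$, depending only on the law of the field and on $\theta$, with $\mathcal H^{p(1-\theta)}(N)=0$, such that (3.5) holds with $v=f$ for all distinct $x_1,\dots,x_k\notin N$. This is so for every $h$ satisfying (1.1), every integrable $K$ satisfying (2.3), and arbitrary sets $\Lambda_n$ of $n$ sites.*

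PROOF. Here $I=\{0\}$ and no points are linked, so the case $\theta=0$ is contained in Theorem 3.1. Let $\theta>0$ and $q=p(1-\theta)$. By (3.8), the function

$$G=\sum_{j\prec0}|j|^{d\theta}g_{0,j}$$

is integrable. Put

$$N=\Big\{x:\limsup_{r\to0}r^{-q}\int_{|y-x|\le r}G(y)\,dy>0\Big\}.$$

For any integrable $G\ge0$ and $0\le q<p$, this set satisfies $\mathcal H^q(N)=0$ [9, Section 2.4.3].

Take distinct $x_i\notin N$, and define $\varphi_n,\psi_n$ as before. Condition (i) of Lemma 2.2 is unchanged. The limit $EY_0^2\to\kappa\sum\lambda_i^2f(x_i)$ involves only the marginal law, so it follows from Lemma 3.1 for independent observations, by Remark 3.1 and the continuity of $f$. Since $\int|\varphi_n|=O(h^{p/2})$, the bounds on the densities give, uniformly in $j\prec0$,

$$c(\psi_n;0,j)\le E|Y_0Y_j|+(E|Y_0|)^2\le Ch^p .$$

This completes (ii).

Given $\varepsilon>0$, use the last bound for the at most $3^d\varepsilon h^{-p}$ sites $j\prec0$ with $|j|^d\le\varepsilon h^{-p}$, and use Lemma 2.1 for the others. We get

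$$\sum_{j\prec0}c(\psi_n;0,j)\le3^dC\varepsilon+\varepsilon^{-\theta}h^{p-q}\int\psi_n^2G.$$

The last term tends to zero by (3.7) and Lemma 2.3. As $\varepsilon$ is arbitrary, the whole sum tends to zero. Hence (iii) and (iv) hold, and Lemma 2.2 applies. ∎

For $\theta=1$ the set $N$ is empty, and (3.8) is the rate required in [8].

## 4. Sharpness of the conditions

In this section $d=1$ and $\Lambda_n=\{1,\dots,n\}$. The kernel satisfies (2.3), is nonnegative and integrable, and obeys $K\ge c>0$ on some cube $[-b,b]^p$, $b>0$. We write $\rho$ for the standard normal density on $\mathbb R^p$.

Our examples rest on rare long sojourns, a familiar device in counterexamples to the central limit theorem (cf. [7]). Take a countable set of *types* $t$, with probabilities $w_t$ and integer lengths $\ell_t\ge1$. Let $(t_j,Q_j)$, $j\in\mathbb Z$, be independent and identically distributed, where $t_j$ is a type and $Q_j$ is a random probability measure on $\mathbb R^p$. Put $L_j=\ell_{t_j}$, and assume that $EL_0<\infty$ and $P(L_0=1)>0$. Define

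$$J(s)=\min\{j\le s:j+L_j>s\},$$

which is finite by the Borel–Cantelli lemma. Draw $X_s$ from $Q_{J(s)}$, using an independent uniform variable attached to the site $s$. The sequence $(X_s)$ is stationary.

For a finite set $M$ of types put

$$W(M,x,h)=h^{-p}\sum_{t\in M}w_t\ell_t^2\operatorname{Var}\Big(\int K\Big(\frac{x-y}h\Big)Q_0(dy)\ \Big|\ t_0=t\Big).$$

LEMMA 4.1. *This sequence has $\alpha(r)\le E(L_0-r)_+$. Moreover, for each finite $M$ there are numbers $\delta_n(M)\to0$, not depending on $x$ or $h$, such that*

$$P(|Z_n(x)|\le z)\le\delta_n(M)+C(z+1)W(M,x,h)^{-1/2}\tag{4.1}$$

*for all $z>0$, whenever $\ell_t^2\le nh^p$ for every $t\in M$. The constant $C$ depends only on $K$ and the law of $L_0$.*

PROOF. Define $X'_s$, $s\ge1$, in the same way as $X_s$, but with the minimum restricted to $j\ge1$. This sequence is independent of $(X_s)_{s\le0}$. It agrees with $X_s$ for all $s\ge r$ unless $j+L_j>r$ for some $j\le0$. That event has probability at most $E(L_0-r)_+$, which proves the first assertion.

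Call $j$ *free* if $j'+L_{j'}\le j$ for all $j'<j$. This event is independent of $t_j$ and has probability $c_0=\prod_{r\ge1}P(L_0\le r)>0$. If $j$ is free, then $J(s)=j$ exactly on the block $j\le s<j+L_j$. Let $N_{n,t}$ count the free sites of type $t$ whose blocks lie in $\{1,\dots,n\}$. The ergodic theorem gives $N_{n,t}/n\to c_0w_t$. Therefore

$$\delta_n(M)=P(N_{n,t}<c_0w_tn/2\text{ for some }t\in M)\to0.$$

Condition on all the types, outside this event. The sums of $K((x-X_s)/h)$ over the sets $\{1\le s\le n:J(s)=j\}$ are then independent. Retain only the blocks counted by $N_{n,t}$, $t\in M$. Their sums are bounded by $(nh^p)^{1/2}\sup K$. Their total variance is at least $c_0nh^pW(M,x,h)/2$, since the variance of each is at least that of its conditional mean given $Q_j$.

By the Berry–Esseen inequality, the total of the retained sums lies in any given interval of length $2z(nh^p)^{1/2}$ with probability at most $C(z+1)W^{-1/2}$. Adding the remaining independent terms preserves this bound. ∎

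THEOREM 4.1. (*Summability cannot be weakened*). *Let $a_r>0$ be nonincreasing, with $\sum a_r=\infty$.*

(i) *For every density $f$ there is a stationary sequence with marginal density $f$ and $\alpha(r)\le a_r$ such that, for every bandwidth satisfying (1.1), $|Z_n(x)|\to\infty$ in probability at every Lebesgue point with $f(x)>0$.*

(ii) *There is a stationary sequence with marginal density $\rho$, smooth and uniformly bounded pair densities, and $\alpha(r)\le a_r$, such that, for some bandwidth satisfying (1.1), $|Z_n(x)|\to\infty$ in probability for almost every $x$.*

PROOF. Replace $a_r$ by $\min(a_r,1/(2r))$. By Cauchy's condensation test the series still diverges. Take types $t=0,1,2,\dots$, with

$$\ell_t=2^t,\qquad w_t=2^{-t}(a_{2^t}-a_{2^{t+1}})\quad(t\ge1),$$

and give the remaining probability to $t=0$, with $\ell_0=1$. For $r\ge1$,

$$E(L_0-r)_+\le\sum_{2^t>r}(a_{2^t}-a_{2^{t+1}})\le a_r .$$

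On the other hand,

$$EL_0^2\ge\sum_{t\ge1}2^t(a_{2^t}-a_{2^{t+1}})\ge\tfrac12\sum_{t\ge1}2^ta_{2^t}=\infty .$$

Put $M_m=\{0,\dots,m\}$ and $B_m=\sum_{t\le m}w_t\ell_t^2$, so that $B_m\to\infty$.

For (i), let $Q_0$ be the unit mass at a point drawn from $f$, independently of $t_0$. At a Lebesgue point of $f$ we have $W(M_m,x,h)\to B_m\kappa f(x)$. In (4.1), let $n\to\infty$ and then $m\to\infty$.

For (ii), let $Q_0$ have density $\rho(y)(1\pm\sin y^{(1)})$, where $y^{(1)}$ is the first coordinate and the sign is fair and independent of $t_0$. The marginal density is $\rho$, and $(X_0,X_r)$ has density

$$\rho(y)\rho(z)\big[1+P(J(0)=J(r))\sin y^{(1)}\sin z^{(1)}\big].$$

Choose $m=m(n)\to\infty$ so slowly that $\delta_n(M_m)\to0$ and $4^m\le n^{1/2}$. Set $h^p=\max(n^{-1/2},B_m^{-1/2})$. Then (1.1) holds and (4.1) applies. Whenever $\sin x^{(1)}\ne0$,

$$W(M_m,x,h)\sim B_mh^p\Big(\rho(x)\sin x^{(1)}\int K\Big)^2\to\infty.\qquad∎$$

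THEOREM 4.2. (*Every set of the permitted size can be exceptional*). *Let $0\le\theta<1$, and let $F\subset\mathbb R^p$ satisfy $\mathcal H^{p(1-\theta)}(F)=0$. There is a stationary sequence with a bounded continuous marginal density, uniformly bounded pair densities and $\sum r^\theta\alpha(r)<\infty$, and there is a bandwidth satisfying (1.1), such that $(Z_n(x))_n$ is not tight at any $x\in F$.*

PROOF. Write $|D|$ for volume. For each $\nu\ge1$, cover $F$ by a family $\mathcal C_\nu$ of half-open dyadic cubes with

$$\sum_{D\in\mathcal C_\nu}|D|^{1-\theta}\le2^{-5\nu}.\tag{4.2}$$

Keeping only maximal cubes, we may suppose that each family is disjoint. For each cube choose a continuous density $q_D\le2/|D|$ which vanishes outside $D$.

Introduce a type $t=(\nu,D)$ for each $D\in\mathcal C_\nu$, with

$$\ell_t=\lceil4^\nu/|D|\rceil,\qquad w_t\ell_t=2^{-\nu}|D|^2 .$$

Given this type, $Q_0$ has density $q_D$ or $\rho$, each with probability $1/2$. The remaining probability, which is positive by (4.2), goes to a type of length one for which $Q_0$ has density $\rho$.

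We first check the assumptions. By Lemma 4.1 and (4.2),

$$\sum_rr^\theta\alpha(r)\le EL_0^{2+\theta}\le1+\sum_\nu\sum_{D\in\mathcal C_\nu}2^{-\nu}|D|^2\Big(\frac{2\cdot4^\nu}{|D|}\Big)^{1+\theta}\le1+4\sum_\nu4^{-\nu}<\infty.$$

Since $P(t_{J(0)}=t)\le w_t\ell_t$, the marginal density is a mixture of $\rho$ and the $q_D$, in which the type $(\nu,D)$ gives $q_D$ weight at most $2^{-\nu}|D|^2$. This series converges uniformly, so the marginal density is bounded and continuous.

Write $Q_j(y)$ for the density of $Q_j$. The pair $(X_0,X_r)$ has density $E[Q_{J(0)}(y)Q_{J(r)}(z)]$. Bound it by summing over all $j,j'$ with $j\le0<j+L_j$ and $j'\le r<j'+L_{j'}$. Separating $j\ne j'$ from $j=j'$ gives the bound

$$E[L_0Q_0(y)]\,E[L_0Q_0(z)]+E[L_0Q_0(y)Q_0(z)].$$

The first term is bounded, by the uniform convergence just noted. Since $\rho\le1$ and each $\mathcal C_\nu$ is disjoint, the second is at most

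$$EL_0+4\sum_\nu2^{-\nu}\sum_{D\in\mathcal C_\nu}1_D(y)\le EL_0+4 .$$

We next choose the bandwidth. Let $M_m$ be the set of types whose cube has side $2^{-m}$. It is finite by (4.2). Choose $n_1<n_2<\cdots$ such that $\delta_{n_m}(M_m)\le1/m$ and such that $n_m(2^{-m}/b)^p$ exceeds both $m$ and every $\ell_t^2$, $t\in M_m$. Put $h=2^{-m}/b$ for $n_m\le n<n_{m+1}$. Then (1.1) holds.

Let $x\in F$. For each $\nu$, take the cube $D\in\mathcal C_\nu$ containing $x$, and let $2^{-m}$ be its side. By (4.2), $m\to\infty$ with $\nu$. At $n=n_m$ we have $K((x-y)/h)\ge c$ for all $y\in D$. The integral of this function against $q_D$ is therefore at least $c$. Its integral against $\rho$ is at most $h^p\int K$, which is below $c/2$ for large $\nu$. The single type $(\nu,D)$ then gives

$$W(M_m,x,h)\ge h^{-p}\,2^{\nu}|D|\,\frac{c^2}{16}=\frac{2^\nu b^pc^2}{16}\to\infty .$$

By (4.1), $|Z_n(x)|\to\infty$ in probability along these values of $n$. ∎

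## 5. Case of product kernels

We return to fields on $\mathbb Z^d$. As in [3, Section 4], each coordinate may be given its own bandwidth:

$$f_n^0(x)=\frac1n\sum_{j\in\Lambda_n}\prod_{i=1}^p\frac1{h_i}K_0\Big(\frac{x^{(i)}-X_j^{(i)}}{h_i}\Big).$$

THEOREM 5.1. *Assume (2.1) and (2.2). Let $K_0$ be a real Borel function, not almost everywhere zero, with $K_0^2(t)\le C(1+|t|)^{-\beta}$ for some $\beta>1$. Let each $h_i(n)$ be nonincreasing with limit zero, and let $nh_1\cdots h_p\to\infty$. Then, for almost every $(x_1,\dots,x_k)$, (3.5) holds with*

$$Z_n=(nh_1\cdots h_p)^{1/2}(f_n^0-Ef_n^0),\qquad\kappa=\Big(\int K_0^2\Big)^p .$$

PROOF. Put $K_n(y)=\prod_ih_i^{-1/2}K_0(y^{(i)}/h_i)$, and define $T_n$ accordingly. Then (3.6) holds. By the proof of Theorem 3.1, it suffices to show that almost every point is regular. Since (3.2) involves only countably many functions, it is enough to prove that $T_ng\to\kappa g$ almost everywhere for each integrable $g$.

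For $a\in\{0,1,2,\dots\}^p$, let $M_ag(x)$ be the supremum over $n$ of the averages of $|g|$ on the boxes $x+\prod_i[-2^{a_i}h_i,2^{a_i}h_i]$. For fixed $a$ and $x$ these boxes are nested. The classical Vitali covering argument therefore gives

$$|\{M_ag>\lambda\}|\le3^p\|g\|_1/\lambda .$$

The bound on $K_0$ implies

$$\sup_n|T_ng|\le C'\sum_a\epsilon_aM_ag,\qquad\epsilon_a=2^{-(\beta-1)(a_1+\cdots+a_p)}.$$

Let $S=\sum_a\epsilon_a^{1/2}<\infty$. If $\sum_a\epsilon_aM_ag>\lambda$, then $M_ag>\lambda\epsilon_a^{-1/2}/S$ for some $a$. Hence

$$\big|\{\sup_n|T_ng|>C'\lambda\}\big|\le3^pS^2\|g\|_1/\lambda .$$

For continuous $g$ of compact support, $T_ng\to\kappa g$ everywhere by dominated convergence. Such functions are dense in $L^1$, so the last inequality gives almost everywhere convergence for every integrable $g$. ∎
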